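\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ch}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
Timed Automata Approximate the Reachable Sets of\\
Structurally Stable Systems Uniformly in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is proved that every structurally stable $C^1$ system on a closed
manifold, chaotic or not, has an abstraction by a timed automaton that
over-approximates its reachable sets within a prescribed tolerance at
every instant $t\geq0$. The tolerance applies to both the initial set and
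the reached set. The automaton has one clock and real constants, and its
locations are the cells of a finite Borel partition. The same is proved
for $C^1$-generic systems in which every chain class contains an
equilibrium or a closed orbit.

For these systems the partition needs special care only near limit cycles
and other constant-time suspensions, where it is cut into sectors of equal
phase. In their absence, every sufficiently fine grid is accurate for all
time.

Finally, a smooth system on the torus is shown to have no accurate
abstraction by any timed automaton, whatever its number of clocks and its
real constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
A timed safety requirement, such as avoiding a region during every window
of a periodic schedule, concerns the states that a system can occupy at
each instant of an unbounded time axis. Timed automata \cite{AD} are a
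natural finite model for such requirements, and several methods abstract a
differential equation by a timed automaton whose locations are cells of
the state space \cite{MB,SW10,SW13}. Soundness is easy to obtain. Accuracy
is harder, because the errors made in successive cells accumulate.

Two mechanisms are known to keep the error of a finite abstraction small
forever. One is incremental stability \cite{PGT}, which excludes saddles
and oscillations. The other is shadowing, which works well in discrete
time \cite{Osipenko,GM}. Structurally stable flows also have shadowing
\cite{Pil97}, but only after a change of time, whose deviation may grow
linearly. This does not determine what is reachable at a given late
instant.

Sloth and Wisniewski \cite[Problem~1]{SW10} asked for a partition that
makes the over-approximation arbitrarily close. They use Lyapunov
functions that decrease strictly away from equilibria, which rules out
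limit cycles and chaos. They obtain completeness from the equation
$\psi=\alpha\dot\psi$ and apply it to hyperbolic linear systems. Their
later work shows how restrictive completeness is \cite{WS13}. Here their
question is taken in the following form, where $\phi_t$ is the flow and
$B_\epsilon$ denotes the open $\epsilon$-neighborhood.

\begin{problem}\label{problem}
Given a system and $\epsilon>0$, find a finite partition and a timed
automaton generated by it, whose reachable sets $R_t(X_0)$ satisfy
\begin{align}
\phi_t(X_0)\subseteq R_t(X_0)\subseteq
B_\epsilon\big(\phi_t(B_\epsilon(X_0))\big)\label{eqn:accurate}
\end{align}
for every initial set $X_0$ and every $t\geq0$.
\end{problem}

Such an automaton is called \emph{$\epsilon$-accurate}. By taking unions,
\eqref{eqn:accurate} extends to arbitrary time intervals. Hence, this one
automaton verifies every requirement of avoiding a time-varying set that
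the system meets with margin $\epsilon$. A tolerance on $X_0$ is needed,
since states in one cell are not distinguished.

Below, a \emph{timed partition} is a finite Borel partition with a real
duration assigned to each cell. A \emph{locked class} is an isolated
hyperbolic chain class that is a suspension with constant return time,
for example a stable hyperbolic limit cycle.

\begin{theorem}\label{thm:main}
Let $f$ be a $C^1$ vector field on a closed manifold $M$. Assume that
\begin{itemize}
\item[(a)] $f$ is structurally stable, or
\item[(b)] $f$ lies in the $C^1$-residual set $\mathcal{R}$ of
Section~\ref{sec:generic}, and every chain class of $f$ contains an
equilibrium or a closed orbit.
\end{itemize}
Then for every $\epsilon>0$ there are a timed partition $P$ and
$\delta>0$ such that every refinement of $P$ into cells of diameter at
most $\delta$ generates an $\epsilon$-accurate timed automaton with one
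clock. If $f$ has no locked class, then $P$ may be $\{M\}$, with any
sufficiently small duration.
\end{theorem}

Case (a) contains all Morse-Smale systems, with or without closed orbits,
and all Anosov flows. Case (b) requires neither uniform hyperbolicity nor
global shadowing. It contains the generic systems with finitely many
chain classes. In dimension three, it contains the generic systems that
cannot be approximated by systems with a homoclinic tangency, among them
systems with Lorenz-like attractors.

Some assumption on the system is necessary.

\begin{theorem}\label{thm:negative}
There is a $C^\infty$ vector field on the flat torus $\R^2/\Z^2$ that has
no $\frac1{20}$-accurate abstraction by a timed automaton, with any number
of clocks and any real constants.
\end{theorem}

The proof of Theorem~\ref{thm:main} rests on a dichotomy. A long run must
pass close to some chain class. If the class is not locked, then the true
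system can be delayed there by any large amount of time, so timing errors
do not affect the reachable set. If it is locked, then it carries a phase
$\theta$ with $\dot\theta=1$, and cells cut out by $\theta$ prevent the
errors from accumulating. The exponential of this phase solves the
equation $\psi=\alpha\dot\psi$ of \cite{SW10} with an imaginary $\alpha$.
For a stable limit cycle, its level sets are the isochrons \cite{Guck}.
The closest dynamical results are Bowen's alternative for basic sets
\cite{Bowen}, which is used below, and the generic mixing of homoclinic
classes \cite{AAB}. Both describe motion inside one class, whereas
Problem~\ref{problem} also involves the passages between classes.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notation and states the results that are quoted
from the theory of dynamical systems.

Throughout, $M$ is a closed Riemannian manifold, $f$ is a $C^1$ vector
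field with flow $\phi_t$, and $F>0$ is an upper bound on $|f|$. A system on
a ball in $\R^n$ that points inward on the boundary is brought to this
form by adding a source at infinity. Products of spaces carry the maximum
metric. For a point of $\R/c\Z$, $|\cdot|$ is its distance to $0$.

A timed automaton has finitely many locations, clocks, and transitions.
Guards and invariants are conjunctions of constraints $c_1\bowtie\kappa$
and $c_1-c_2\bowtie\kappa$, where $c_1,c_2$ are clocks and
$\bowtie\,\in\{<,\leq,=,\geq,>\}$. Transitions may reset clocks, and runs
start with all clocks at zero. As in \cite{SW10}, the constants $\kappa$
are not required to be integers.

\begin{definition}[Abstraction]\label{def:abstraction}
An abstraction is a timed automaton together with a set $D(l)\subseteq M$
for each location $l$, and a set of initial locations for each
$X_0\subseteq M$. The set $R_t(X_0)$ is the union of the $D(l)$ over the
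locations $l$ that a run from these initial locations can occupy at time
$t$.
\end{definition}

The approximate travel times from $x$ to $y$ are
\begin{align*}
\cT_\epsilon(x,y)=\{t\geq0\mid
\phi_t(B_\epsilon(x))\cap B_\epsilon(y)\neq\emptyset\}.
\end{align*}

\begin{definition}[Pseudotrajectory]
A map $\xi$ from an interval $I$ to $M$ is a $d$-pseudotrajectory if
$\dist(\xi(s+u),\phi_u(\xi(s)))\leq d$ whenever $s,s+u\in I$ and
$0\leq u\leq1$. It is $\rho$-shadowed by $z\in M$ and $\alpha:I\to\R$ if,
for all $s,s'\in I$,
\begin{subequations}
\begin{align}
&\dist(\phi_{\alpha(s)}(z),\xi(s))\leq\rho,\\
&|\alpha(s')-\alpha(s)-(s'-s)|\leq\rho|s'-s|.\label{eqn:slope}
\end{align}
\end{subequations}
If $0\in I$, we normalize so that $\alpha(0)=0$.
\end{definition}

Write $x\ch y$ if for every $d>0$ some $d$-pseudotrajectory on an interval
$[0,t]$, $t\geq0$, leads from $x$ to $y$. A point $z$ is \emph{chain
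recurrent} if it is joined to itself in this way with $t\geq1$. Its
\emph{chain class} is $\{w\mid z\ch w\ch z\}$. The chain recurrent set and
the chain classes are compact and invariant. A subset $\Lambda$ of a chain
class lies \emph{between} $x$ and $y$ if $x\ch z\ch y$ for one, and hence
every, $z\in\Lambda$.

The relation $\ch$ is closed and transitive. Moreover, $x\ch y$ holds
whenever $d_n$-pseudotrajectories lead from $x_n$ to $y_n$ with
$d_n\to0$, $x_n\to x$, and $y_n\to y$. This has the following consequence.
\begin{itemize}
\item[(S)] For each chain class $\Lambda$ and $r>0$ there is $r'>0$ such
that every $r'$-pseudotrajectory with both ends in $B_{r'}(\Lambda)$ stays
in $B_r(\Lambda)$.
\end{itemize}
Indeed, a sequence of counterexamples would give a limit point
$w\notin\Lambda$ with $z\ch w\ch z$ for $z\in\Lambda$.

A \emph{critical element} is an equilibrium or a closed orbit. The stable
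and unstable manifolds of a hyperbolic critical element $\gamma$ are
$W^s(\gamma)$ and $W^u(\gamma)$. They are the unions over $p\in\gamma$ of
the strong manifolds $W^{ss}(p)$ and $W^{uu}(p)$, which consist of the $x$
with $\dist(\phi_t(x),\phi_t(p))\to0$ as $t\to\infty$ and $t\to-\infty$,
respectively. On a hyperbolic set, compact parts of the strong manifolds
vary continuously with the point and with the vector field.

The following published results are used.
\begin{itemize}
\item[(F1)] A hyperbolic set without equilibria has a neighborhood $W$
with this property: for each $\rho>0$ there is $d>0$ such that every
$d$-pseudotrajectory in $W$ is $\rho$-shadowed \cite{Pil99}. If $f$ is
structurally stable, then the property holds for $W=M$ \cite{Pil97,PPT}.
\item[(F2)] Near a hyperbolic critical element $\gamma$, the flow is
topologically conjugate, without change of time, to the linear flow
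$D\phi_t$ on the bundle $E^s\oplus E^u$ over $\gamma$ \cite{PS}.
\item[(F3)] If $f$ is structurally stable, then its chain classes are
finitely many basic sets, i.e. transitive, locally maximal hyperbolic sets
in which critical elements are dense \cite{Hayashi}. A basic set $\Lambda$
is an equilibrium, or it is a suspension with constant return time, or
$W^{ss}(p)\cap\Lambda$ is dense in $\Lambda$ for every $p\in\Lambda$
\cite{Bowen}.
\item[(F4)] For $f$ in a $C^1$-residual set, the critical elements are
hyperbolic and dense in the chain recurrent set. A chain class that
contains a closed orbit equals that orbit or contains infinitely many
closed orbits. If a critical element $\gamma$ lies between $x$ and $y$,
then
\begin{align}
x\in\cl W^s(\gamma),\qquad y\in\cl W^u(\gamma).\label{eqn:closure}
\end{align}
\end{itemize}
Fact (F4) combines the Kupka-Smale theorem with the connecting lemma for
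pseudo-orbits \cite{BC}; for the versions for vector fields, see
\cite{GY} and \cite[Lemma~3.12]{GYZ}. In particular, \eqref{eqn:closure}
holds because, generically, $\ch$ is the closure of the reachability
relation \cite{BC}, while $\cl W^u(\gamma)$ and $\cl W^s(\gamma)$ are
Lyapunov stable for $f$ and $-f$, respectively \cite{CMP}.

\section{Generation of Phase Partition}\label{sec:partition}
The partition is built from a phase function, which is first extended from
a chain class to a neighborhood of it.

\begin{definition}[Locked Class]
A chain class $\Lambda$ is locked with period $c>0$ if it is hyperbolic
and locally maximal, and there is a continuous
$\theta_0:\Lambda\to\R/c\Z$ with $\theta_0(\phi_t(x))=\theta_0(x)+t$ for
all $x\in\Lambda$ and $t\in\R$.
\end{definition}

A locked class contains no equilibrium. We fix a continuous extension of
$\theta_0$ to a compact neighborhood of $\Lambda$.

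\begin{proposition}[Local Phase]\label{prop:phase}
Let $\Lambda$ be locked with period $c$, and let $0<\eta<c/3$. For all
sufficiently small $r>0$, the set $N=\cl B_{2r}(\Lambda)$ carries a Borel
map $\theta:N\to\R/c\Z$ with $|\theta-\theta_0|\leq\eta$ such that
\begin{subequations}
\begin{align}
&|\theta_0(\phi_t(x))-\theta_0(x)-t|\leq\eta,\label{eqn:almost}\\
&\theta(\phi_t(x))=\theta(x)+t\label{eqn:exact}
\end{align}
\end{subequations}
whenever $t\geq0$ and $\phi_{[0,t]}(x)\subseteq N$.
\end{proposition}
\begin{proof}
Choose $\ell\geq1$ so that $D\phi_\ell|_{E^s}$ and $D\phi_{-\ell}|_{E^u}$
have norm at most $1/4$. For $p\in\Lambda$, let $\Sigma_p$ be the image
under $\exp_p$ of a small ball in $E^s_p\oplus E^u_p$, normed by
$|v|=\max(|v^s|,|v^u|)$. Uniformly in $p$, the Poincar\'e map from
$\Sigma_p$ to $\Sigma_{\phi_\ell(p)}$ is $v\mapsto D\phi_\ell v+o(|v|)$,
and its flight time is $\ell+O(|v|)$.

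Let $\rho>0$ be small and $\phi_{[0,t]}(x)\subseteq N$. Continue this
segment at both ends by half-trajectories through nearest points of
$\Lambda$. If $r$ is small, then by (F1) the result is $\rho$-shadowed by
some $p$ and $\alpha$. The trajectory of $p$ stays within $2r+\rho$ of
$\Lambda$, so $p\in\Lambda$ by local maximality.

For $0\leq j\leq J=\lfloor\alpha(t)/\ell\rfloor$, the trajectory of $x$
crosses $\Sigma_{\phi_{j\ell}(p)}$ at a time
$\sigma_j=\alpha^{-1}(j\ell)+O(\rho)$, in a point $v_j$ with
$|v_j|=O(\rho)$. Since $\sigma_{j+1}-\sigma_j=\ell+O(\rho)$, the
Poincar\'e map takes $v_j$ to $v_{j+1}$. Estimate $v_j^s$ from $v_{j-1}$
and $v_j^u$ from $v_{j+1}$. For small $\rho$, this gives
\begin{align*}
|v_j|\leq\tfrac13\big(|v_{j-1}|+|v_{j+1}|\big),\qquad0<j<J.
\end{align*}
Summation yields $\sum_j|v_j|\leq2(|v_0|+|v_J|)=O(\rho)$. Thus
$\sigma_J-\sigma_0=J\ell+O(\rho)$, and therefore $t=\alpha(t)+O(\rho)$
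with a constant independent of $t$. Since
$\theta_0(\phi_{\alpha(t)}(p))=\theta_0(p)+\alpha(t)$ and $\theta_0$ is
uniformly continuous, \eqref{eqn:almost} holds for small $\rho$.

For $x\in N$, let $s(x)\in[0,\infty]$ be the supremum of the $s$ with
$\phi_{[-s,0]}(x)\subseteq N$. For finite $s\leq s(x)$, let $u_s(x)$ be the
representative in $[-\eta,\eta]$ of
$\theta_0(\phi_{-s}(x))+s-\theta_0(x)$, which exists by
\eqref{eqn:almost}. Put $u_\infty(x)=\limsup_{s\to\infty}u_s(x)$ and
\begin{align*}
\theta(x)=\theta_0(x)+u_{s(x)}(x).
\end{align*}
This map is Borel. If $\phi_{[0,t]}(x)\subseteq N$, then
$s(\phi_t(x))=s(x)+t$ and
\begin{align*}
u_{s+t}(\phi_t(x))=u_s(x)+u_t(\phi_t(x)).
\end{align*}
The last identity holds modulo $c$, and hence in $\R$, because $3\eta<c$.
It implies \eqref{eqn:exact}.
\end{proof}

For a closed orbit, (F2) even provides a continuous $\theta$.

\begin{definition}[Timed Partition]
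A timed partition is a finite partition $E$ of $M$ into nonempty Borel
cells, with a duration $\tau(e)>0$ for each $e\in E$. In a refinement,
each cell inherits the duration of the cell that contains it.
\end{definition}

\begin{definition}[Phase Partition]\label{def:phasepartition}
Let $\Lambda_1,\dots,\Lambda_m$ be locked classes with periods $c_k$,
disjoint neighborhoods $N_k$, and phases $\theta_k$ as in
Proposition~\ref{prop:phase}. Let $\tau_k=c_k/q_k$ for positive integers
$q_k$. The phase partition consists of the sectors
\begin{align*}
\{x\in N_k\mid\theta_k(x)\in[j\tau_k,(j+1)\tau_k)\},\quad0\leq j<q_k,
\end{align*}
with duration $\tau_k$, and of $M\setminus\bigcup_kN_k$ with a duration
$\tau_0$. Empty sets are omitted.
\end{definition}

\section{Generation of One-Clock Automaton from Timed Partition}
\label{sec:automaton}
The automaton $\cA(E)$ generated by a timed partition $E$ has the cells as
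locations and a single clock. In location $e$, the clock is at most
$\tau(e)$. There is a transition from $e$ to $e'$ if and only if
\begin{align*}
\phi_{\tau(e)}(e)\cap e'\neq\emptyset.
\end{align*}
It is enabled when the clock equals $\tau(e)$, and it resets the clock.
Location $e$ represents $D(e)=\phi_{[0,\tau(e)]}(e)$. The initial
locations for $X_0$ are the cells that meet $X_0$.

Consider a run that enters $e_0,\dots,e_n$ at times
$0=t_0<\dots<t_n$ and is in $e_n$ at time $t$. Choose $x_i\in e_i$ with
$\phi_{\tau(e_i)}(x_i)\in e_{i+1}$ for $i<n$, and any $x_n\in e_n$. The
associated \emph{run curve} $\xi:[0,t]\to M$ is
$\xi(s)=\phi_{s-t_i}(x_i)$, where $i$ is the largest index with
$t_i\leq s$. It follows the flow, except for jumps inside the cells $e_i$.
Consequently, given a timed partition and $d>0$, all run curves of all its
sufficiently fine refinements are $d$-pseudotrajectories.

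\begin{proposition}\label{prop:runcurve}
The automaton $\cA(E)$ is sound, i.e. $\phi_t(X_0)\subseteq R_t(X_0)$. It
is $2\epsilon$-accurate if all cells have diameter at most $\epsilon$ and
duration at most $\epsilon/F$, and every run curve $\xi:[0,t]\to M$
satisfies
\begin{align}
t\in\cT_\epsilon(\xi(0),\xi(t)).\label{eqn:goal}
\end{align}
\end{proposition}
\begin{proof}
For $x_0\in X_0$, let $e_i$ be the cell of $x_i$ and
$x_{i+1}=\phi_{\tau(e_i)}(x_i)$. This defines a run, and $\phi_t(x_0)$
lies in $D(e_i)$ while the run is in $e_i$.

Conversely, every point of $R_t(X_0)$ is within $F\tau(e_n)\leq\epsilon$
of $\xi(t)$ for a run curve whose first cell meets $X_0$. Then $\xi(0)$ is
within $\epsilon$ of $X_0$, and \eqref{eqn:goal} gives the second
inclusion in \eqref{eqn:accurate} with $2\epsilon$.
\end{proof}

\section{Conditions for Accuracy}\label{sec:conditions}
Timing needs to be controlled only for some pairs of end points.

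\begin{definition}[Free and Rigid Pairs]
A pair $(x,y)$ is free if, for every $\epsilon>0$, the set
$\cT_\epsilon(x,y)$ contains a half-line $[T,\infty)$. A pair is
$\epsilon$-rigid if its distance to every free pair is at least
$\epsilon/2$. A pseudotrajectory $\xi:[0,t]\to M$ is $\epsilon$-rigid if
$(\xi(0),\xi(t))$ is.
\end{definition}

For each $\epsilon>0$ there is $T_\epsilon$ such that
\begin{align}
[T_\epsilon,\infty)\subseteq\cT_\epsilon(x,y)
\text{ unless $(x,y)$ is $\epsilon$-rigid}.\label{eqn:free}
\end{align}
To see this, choose finitely many free pairs $(x_i,y_i)$ that are
$\epsilon/4$-dense among the free pairs, and a half-line contained in all
the sets $\cT_{\epsilon/4}(x_i,y_i)$. A pair that is not $\epsilon$-rigid
is within $3\epsilon/4$ of some $(x_i,y_i)$.

Two conditions on the system are considered.
\begin{itemize}
\item[(C1)] If $(x,y)$ is not free, then every chain class between $x$ and
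$y$ is locked.
\item[(C2)] For all $\epsilon,\rho>0$ there is $d>0$ such that every
$\epsilon$-rigid $d$-pseudotrajectory is $\rho$-shadowed.
\end{itemize}

\begin{proposition}[Rigid Pseudotrajectories]\label{prop:rigid}
Assume (C1) and fix $\epsilon>0$. Only finitely many chain classes
$\Lambda_1,\dots,\Lambda_m$ lie between the points of some
$\epsilon$-rigid pair, and they are locked. For each $r>0$ there are
$d,K>0$ with the following property. For every $\epsilon$-rigid
$d$-pseudotrajectory $\xi:[0,t]\to M$ there are intervals $I_1,\dots,I_m$,
possibly empty, such that $\xi(I_k)\subseteq B_r(\Lambda_k)$ and
$[0,t]\setminus\bigcup_kI_k$ has length at most $K$.
\end{proposition}
\begin{proof}
Let $Z$ be the union of these classes. It is compact, because the
$\epsilon$-rigid pairs and the chain recurrent points form compact sets
and $\ch$ is closed. Each class in $Z$ is locked by (C1). By (S), a chain
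class that comes sufficiently close to a locked class $\Lambda$ lies in an
isolating neighborhood of $\Lambda$, and therefore equals $\Lambda$. Thus
each class is open in $Z$, and there are finitely many.

Let $z\notin Z$. There are a neighborhood $W_z$ of $z$ and $d_z>0$ such
that no $\epsilon$-rigid $d_z$-pseudotrajectory visits $W_z$ at two times
that differ by at least $1$. Otherwise, a passage to the limit would show
that $z$ is chain recurrent and that $x\ch z\ch y$ for an $\epsilon$-rigid
pair $(x,y)$.

Take $r'$ from (S), valid for $r$ and all $\Lambda_k$. Cover
$M\setminus B_{r'}(Z)$ by at most $K$ of the sets $W_z$, and let $d$ be
smaller than $r'$ and the corresponding $d_z$. Let $I_k$ be the convex
hull of $\{s\mid\xi(s)\in B_{r'}(\Lambda_k)\}$. Then
$\xi(I_k)\subseteq B_r(\Lambda_k)$ by (S). At all remaining times, $\xi$
lies in one of the chosen $W_z$, and each of these accounts for a length
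of at most $1$.
\end{proof}

\begin{proposition}[Sufficient Condition for Accuracy]\label{prop:suff}
If (C1) and (C2) hold, then so does the conclusion of
Theorem~\ref{thm:main}, with $P$ a phase partition.
\end{proposition}
\begin{proof}
Fix $\epsilon>0$. It suffices to obtain $2\epsilon$-accuracy. The
constants are chosen in the following order.
\begin{enumerate}
\item Take $\Lambda_1,\dots,\Lambda_m$ from Proposition~\ref{prop:rigid},
with periods $c_k$. Choose $\eta>0$ with $12\eta<c_k$ for all $k$ and
$(6m+1)\eta F<\epsilon/2$.
\item Choose $r$ so that the sets $N_k=\cl B_{2r}(\Lambda_k)$ are disjoint
and Proposition~\ref{prop:phase} applies to them. Let $P$ be a phase
partition with $\tau_k\leq\eta$ for $k\geq1$ and any
$\tau_0\leq\epsilon/F$. If $m=0$, then $P=\{M\}$.
\item Take $d$ and $K$ from Proposition~\ref{prop:rigid}. Choose
$\rho<\min(1,r,\epsilon/2,\eta/K)$ so that on each $N_k$ the map
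$\theta_0$ varies by at most $\eta$ over distances up to $\rho$.
\item Decrease $d$ so that (C2) applies, and so that every
$d$-pseudotrajectory on $[0,t]$ with $t\leq T_\epsilon$ satisfies
$\dist(\xi(t),\phi_t(\xi(0)))<\epsilon$.
\item Choose $\delta\leq\epsilon$ so that refinements of $P$ with cells of
diameter at most $\delta$ have $d$-pseudotrajectories as run curves.
\end{enumerate}

Let $\xi:[0,t]\to M$ be a run curve of such a refinement. We verify
\eqref{eqn:goal}. For $t\leq T_\epsilon$ it holds by step 4. For
$t\geq T_\epsilon$ it holds by \eqref{eqn:free}, unless $\xi$ is
$\epsilon$-rigid. In the rigid case, $\xi$ is $\rho$-shadowed by some $z$
and $\alpha$, and it remains to bound the lag $g(s)=\alpha(s)-s$.

The intervals $I_k$ of Proposition~\ref{prop:rigid} are disjoint. By
\eqref{eqn:slope}, the total variation of $g$ outside them is at most
$\rho K<\eta$.

Now fix $k$ and $a\in I_k$, and let $s\geq a$ range over $I_k$. We claim
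that $\theta_k(\xi(s))-s$ stays in one arc of length $\tau_k$. Between
jumps it is constant by \eqref{eqn:exact}. At the first jump after $a$,
say at time $t_i$, the points before and after the jump lie in the same
sector, say the one with index $j$. Both values therefore lie in the arc
$[j\tau_k,(j+1)\tau_k)-t_i$. The next jump occurs at time $t_i+\tau_k$.
If this time is in $I_k$, then by \eqref{eqn:exact} the jump takes place
inside the sector with index $j+1$ modulo $q_k$, which gives the same arc.
The claim follows by induction. Since $|\theta_k-\theta_0|\leq\eta$,
\begin{align}
|\theta_0(\xi(s))-\theta_0(\xi(a))-(s-a)|\leq3\eta.\label{eqn:runphase}
\end{align}

The points $z_s=\phi_{\alpha(s)}(z)$ stay in $N_k$, as $\rho<r$. Hence,
\eqref{eqn:almost} gives
\begin{align}
|\theta_0(z_s)-\theta_0(z_a)-(\alpha(s)-\alpha(a))|\leq\eta.
\label{eqn:truephase}
\end{align}
Furthermore, $|\theta_0(z_s)-\theta_0(\xi(s))|\leq\eta$ by step 3.
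Comparing \eqref{eqn:runphase} with \eqref{eqn:truephase} shows that
$g(s)-g(a)$ is within $6\eta$ of $c_k\Z$. This function is continuous and
vanishes at $a$, and $6\eta<c_k/2$. Therefore, $g$ changes by at most
$6\eta$ on $I_k$.

Altogether $|\alpha(t)-t|\leq(6m+1)\eta$. Thus $\dist(z,\xi(0))\leq\rho$
and
\begin{align*}
\dist(\phi_t(z),\xi(t))\leq\rho+(6m+1)\eta F<\epsilon.
\end{align*}
This proves \eqref{eqn:goal}, and Proposition~\ref{prop:runcurve} applies.
\end{proof}

When a locked class is present, refinement alone cannot compensate for a
wrong choice of durations.

\begin{proposition}[Necessary Condition on Durations]\label{prop:nec}
Let $\Lambda$ be locked with period $c$. There is $\epsilon>0$ such that
$\cA(E)$ is not $\epsilon$-accurate whenever all durations of $E$ are
rational multiples of a number $\tau$ with $\tau/c$ irrational.
\end{proposition}
\begin{proof}
Take $N$ from Proposition~\ref{prop:phase} with $\eta=c/12$. Using (S),
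choose $\epsilon$ so that trajectories with both ends in
$B_\epsilon(\Lambda)$ stay in $N$, and $\theta_0$ varies by at most $\eta$
over distances up to $\epsilon$. By \eqref{eqn:almost}, for $x\in\Lambda$
every element of $\cT_\epsilon(x,x)$ is within $c/4$ of $c\Z$.

The run that follows a trajectory in $\Lambda$ enters some cell $e$ twice.
This gives a cycle of duration $T$ with $T/c$ irrational. For
$x\in e\cap\Lambda$, repeating the cycle shows that $x\in R_{jT}(\{x\})$
for all $j\geq1$. Accuracy would put every $jT$ in $\cT_\epsilon(x,x)$,
although these numbers are dense modulo $c$.
\end{proof}

In particular, the automata $\cA(E)$ need irrational constants for a
stable hyperbolic limit cycle of irrational period.

\section{Partitioning the State Space of Stable and Generic Systems}
\label{sec:classes}
By Proposition~\ref{prop:suff}, Theorem~\ref{thm:main} follows once (C1)
and (C2) are verified. In both cases, free pairs are obtained from the
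following criterion.

\begin{proposition}[Sufficient Condition for Free Pair]\label{prop:free}
Let $\gamma$ be a hyperbolic critical element and $y\in\cl W^u(\gamma)$.
If every neighborhood of $x$ meets $W^{ss}(p)$ for a dense set of
$p\in\gamma$, then $(x,y)$ is free.
\end{proposition}
\begin{proof}
First, let $x'\in W^{ss}(p)$ and $y'\in W^{uu}(q)$ with $p,q\in\gamma$. We
claim that for each $\epsilon>0$ the set $\cT_\epsilon(x',y')$ contains
all sufficiently large $t$ with $\phi_t(p)=q$. For a large fixed $a$, the
points $\phi_a(x')$ and $\phi_{-a}(y')$ are represented in the chart (F2)
by small vectors $v^s\in E^s_{\phi_a(p)}$ and
$v^u\in E^u_{\phi_{-a}(q)}$. Put $s=t-2a$. The linear trajectory
\begin{align*}
\text{from }v^s+D\phi_{-s}v^u\text{ to }D\phi_sv^s+v^u
\end{align*}
has duration $s$ and stays in the chart. Its end points tend to $v^s$ and
$v^u$ as $t\to\infty$. Extending it by time $a$ at both ends proves the
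claim.

Now fix $\epsilon>0$, and choose $q\in\gamma$ and
$y'\in W^{uu}(q)\cap B_{\epsilon/3}(y)$. Choose finitely many
$p_i\in\gamma$ and $x_i\in W^{ss}(p_i)\cap B_{\epsilon/3}(x)$ such that
every point of $\gamma$ is $\phi_u(p_i)$ for some $i$ and some
$|u|\leq\epsilon/(3F)$. Given $t$, write $\phi_{-t}(q)=\phi_u(p_i)$ in
this way. For large $t$, the claim gives
$t+u\in\cT_{\epsilon/3}(x_i,y')$, and hence $t\in\cT_\epsilon(x,y)$.
\end{proof}

For an equilibrium $\gamma$, the hypothesis is just \eqref{eqn:closure}.

\subsection{Structurally Stable Systems}

\begin{proposition}\label{prop:stable}
Every structurally stable vector field satisfies (C1) and (C2).
\end{proposition}
\begin{proof}
Condition (C2) is part of (F1). Next, \eqref{eqn:closure} holds for every
critical element $\gamma$ between $x$ and $y$. Indeed, take a
pseudotrajectory from $x$ to $\gamma$ and let it follow $\gamma$ forever.
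A trajectory that shadows it closely starts near $x$ and eventually stays
near $\gamma$, so it lies in $W^s(\gamma)$. The argument for $y$ is
symmetric.

Let $\Lambda$ be a class between $x$ and $y$ that is not locked. If it is
an equilibrium, then $(x,y)$ is free by Proposition~\ref{prop:free}.
Otherwise, by (F3), it contains a closed orbit $\gamma$, and all its
strong stable manifolds are dense in it. Let $U$ be an open neighborhood
of $x$. By \eqref{eqn:closure}, $U$ meets $W^{ss}(p_0)$ for some
$p_0\in\gamma$. By continuity, it meets $W^{ss}(p')$ for all
$p'\in\Lambda$ near $p_0$. For any $p\in\gamma$, such a $p'$ can be chosen
in $W^{ss}(p)$, and then $W^{ss}(p')=W^{ss}(p)$. Hence,
Proposition~\ref{prop:free} applies again.
\end{proof}

\subsection{Generic Systems}\label{sec:generic}
Without global shadowing, one further generic property is needed. It is
obtained by changing the speed along trajectories.

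Let $\gamma$ be a hyperbolic closed orbit of some vector field. Fix a
small cross-section of $\gamma$ and a smooth function $\chi:M\to[0,1]$
whose zero set is a small closed neighborhood of $\gamma$. For all $h$ in
an open $C^1$-neighborhood $\mathcal{U}$ of the field, the only orbit of
$h$ contained in $\chi^{-1}(0)$ is a hyperbolic closed orbit $\gamma_h$,
and it lies in the interior of this set. Its period $c_h$ and its point
$p_h$ on the cross-section are continuous in $h$.

All pairs of a field and one of its hyperbolic closed orbits form a
separable metric space, with the Hausdorff distance on orbits. The pairs
$(h,\gamma_h)$, $h\in\mathcal{U}$, form an open subset. Thus countably
many choices of the above data cover all pairs. For each of these, each
set $U$ in a countable base of $M$, and each open interval $J$ with
rational ends, let
\begin{align*}
\mathcal{O}(U,J)=\{h\in\mathcal{U}\mid{}&U\text{ meets }
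W^{ss}_h(\phi^h_{ac_h}(p_h))\\&\text{for some }a\in J\},
\end{align*}
where $\phi^h$ is the flow of $h$. These sets are open, so their
boundaries are nowhere dense. The residual set $\mathcal{R}$ consists of
the fields that satisfy (F4) and lie on none of these boundaries.

\begin{proposition}\label{prop:oneorbit}
Let $f\in\mathcal{R}$, and let a closed orbit $\gamma$ lie between $x$ and
$y$. If $(x,y)$ is not free, then $x\in W^s(\gamma)$. In particular, at
most one closed orbit lies between the points of a pair that is not free.
\end{proposition}
\begin{proof}
Suppose that $x\notin W^s(\gamma)$. Take data covering $(f,\gamma)$, write
$c=c_f$ and $p=p_f$, and put
\begin{align*}
S(w)=\int_0^\infty\chi(\phi_t(w))\,dt.
\end{align*}
If $S(x)$ were finite, then $\chi$ would vanish on the $\omega$-limit set
of $x$, and this set would be $\gamma$. Hence, $S(x)=\infty$. By
\eqref{eqn:closure}, there are $x_n\in W^s(\gamma)$ with $x_n\to x$. Each
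$S(x_n)$ is finite, and $S(x_n)\to\infty$ by Fatou's lemma.

Let $U$ be a set of the base that contains $x$, and fix $J$. For small
$s\geq0$, the field $h=f/(1+s\chi)$ has the same orbits as $f$ and equals
$f$ near $\gamma$. It delays the trajectory of $x_n$ by a total of
$sS(x_n)$. Thus
\begin{align*}
x_n\in W^{ss}_f(\phi_b(p))\ \text{ implies }\
x_n\in W^{ss}_h(\phi_{b-sS(x_n)}(p)).
\end{align*}
For large $n$, some $s\in[0,c/S(x_n)]$ therefore gives
$h\in\mathcal{O}(U,J)$. These fields tend to $f$. Since $f$ is not on the
boundary of $\mathcal{O}(U,J)$, it belongs to this set. As $U$ and $J$
are arbitrary, $(x,y)$ is free by \eqref{eqn:closure} and
Proposition~\ref{prop:free}.
\end{proof}

\begin{proposition}\label{prop:generic}
Let $f\in\mathcal{R}$, and let every chain class contain a critical
element. Then (C1) and (C2) hold.
\end{proposition}
\begin{proof}
Suppose that $(x,y)$ is not free and that the class $\Lambda$ lies between
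$x$ and $y$. By \eqref{eqn:closure} and Proposition~\ref{prop:free},
$\Lambda$ contains no equilibrium. By Proposition~\ref{prop:oneorbit}, it
contains exactly one closed orbit, and by (F4) it equals this orbit. A
chain class that is a hyperbolic closed orbit is locked. This proves (C1).

Fix $\epsilon>0$. The classes $\Lambda_k$ of Proposition~\ref{prop:rigid}
are closed orbits. For small $r$ and $d$, no $\epsilon$-rigid
$d$-pseudotrajectory meets two of the sets $B_r(\Lambda_k)$. Otherwise, a
limit would give a rigid pair with two closed orbits between its points.
Decrease $r$ so that each $B_r(\Lambda_k)$ lies in the neighborhood
provided by (F1), and take $K$ from Proposition~\ref{prop:rigid}.

For small $d$, an $\epsilon$-rigid $d$-pseudotrajectory then has length at
most $K$, or it lies in one $B_r(\Lambda_k)$ apart from two end pieces of
total length at most $K$. Given $\rho'>0$, its middle piece is
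$\rho'$-shadowed once $d$ is small enough. Extend $\alpha$ over the end
pieces with slope one. Since $K$ is fixed, continuous dependence on
initial states shows that the whole pseudotrajectory is $\rho$-shadowed
when $\rho'$ and $d$ are small. The same continuity handles lengths at
most $K$. This proves (C2).
\end{proof}

The proof of Theorem~\ref{thm:main} is complete. By the density statement
in (F4), case (b) covers every $f\in\mathcal{R}$ with finitely many chain
classes. In dimension three, for generic fields that cannot be
approximated by fields with a homoclinic tangency, every chain class is a
critical element or a homoclinic class \cite[Theorem~B]{GY}. These fields
are therefore covered as well.

Because \eqref{eqn:accurate} involves no change of time, it also passes to
products. The parallel composition of $\epsilon$-accurate automata
$\cA(E_1),\dots,\cA(E_k)$, started in the product cells that meet $X_0$,
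is $\epsilon$-accurate for the product system. This follows by applying
\eqref{eqn:accurate} to each coordinate of each point of $X_0$.

\section{A System Without Accurate Abstraction}\label{sec:negative}
Timed automata with irrational constants can simulate counter machines
\cite{Miller}, so their reachable sets need not be eventually periodic.
Theorem~\ref{thm:negative} is instead proved by counting sign patterns, in
the manner of \cite{GJ}.

A \emph{template} consists of a timed automaton with initial locations, a
set $Q$ of locations, and an integer $m\geq1$, where the nonzero constants
of the automaton are replaced by unknowns $\kappa_1,\dots,\kappa_p$ of
prescribed signs. A vector $\kappa$ is admissible if it has these signs
and $1/m\leq|\kappa_i|\leq m$. There are countably many templates, and
every timed automaton arises from one. Put $a_t(\kappa)=1$ if some run
occupies $Q$ at time $t$, and $a_t(\kappa)=0$ otherwise.

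\begin{proposition}\label{prop:count}
For each template there is $C$ such that, for all integers $T\geq2$, the
string $(a_1(\kappa),\dots,a_T(\kappa))$ takes at most $T^C$ values as
$\kappa$ ranges over the admissible vectors.
\end{proposition}
\begin{proof}
Let the automaton have $k$ clocks. Suppose that $a_t(\kappa)=1$ for an
integer $1\leq t\leq T$. Take a run that shows this, with event times
$0=s_0\leq\dots\leq s_n=t$, where $s_1,\dots,s_{n-1}$ are the times of its
transitions. Invariants are convex and need only be checked at events.
Hence, the same sequence of transitions can be timed for an admissible
$\kappa'$ if and only if a system of inequalities $s_j-s_i\leq w$ or
$s_j-s_i<w$ is solvable. Here each $w$ is $0$, $\pm t$, or some
$\pm\kappa'_l$.

Regard the inequalities as weighted edges between events. If the system is
unsolvable, then some simple cycle has negative weight, or has weight zero
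and contains a strict inequality. We bound the number of nonzero edges of
such a cycle.

Fix an index $h$. If an edge joins events $i\leq h<j$, then $i$ is $0$,
$h$, or the last reset of some clock up to $h$. This also holds for
constraints on clock differences. Thus a simple cycle has at most
$2(k+2)$ edges across $h$.

An edge that is negative for $\kappa'$ is negative for $\kappa$, so it
joins events that are at least $1/m$ apart in the given run. It therefore
passes across the last index $h$ with $s_h\leq\nu/m$, for some
$\nu\in\{0,\dots,mt-1\}$. Consequently, the cycle has at most $2(k+2)mt$
negative edges, and their total weight is $O(t)$ in absolute value. Every
positive edge has weight at least $1/m$, and the cycle has weight at most
zero. Hence, it has $O(t)$ positive edges.

The weight of the cycle is thus an affine form in $\kappa'$ with integer
coefficients of size $O(T)$. There are $H=O(T^{p+1})$ such forms. If all
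of them have the same sign at $\kappa$ and $\kappa'$, then the cycle would
also make the system unsolvable for $\kappa$, which is false. By symmetry,
the signs of these forms determine the string. Finally, $H$ affine forms
on $\R^p$ have at most $(2H+1)^p$ sign patterns.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:negative}.}
Use coordinates $(r,\vartheta)$ on $\R^2/\Z^2$, with $0\leq r<1$. Let $v$
be a smooth function on $\R/\Z$ that is positive except at $0$ and equals
$\exp(-r^{-1/2})$ on $(0,3/5]$. Let $\beta$ be a smooth function with
support in $(-1/2,1/2)$ that equals $1$ on $[-1/4,1/4]$. For a binary
sequence $b=(b_j)_{j\geq3}$, put
\begin{align*}
\Theta_b(r)=\frac12\sum_{j\geq3}b_j\,\beta(1/r-j)
\end{align*}
and consider the system
\begin{align}
\dot r=-v(r),\qquad\dot\vartheta=-v(r)\Theta_b'(r),\label{eqn:example}
\end{align}
extended by zero to $r=0$. It is smooth, because every derivative of
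$\Theta_b$ grows at most polynomially in $1/r$. For $r>0$, the quantity
$\vartheta-\Theta_b(r)$ is constant along trajectories.

Let $\epsilon=1/20$ and $X_0=\{(1/2,0)\}$. On $B_\epsilon(X_0)$ we have
$\Theta_b=0$. Along trajectories from this ball, $u=1/r$ obeys
$\dot u=u^2e^{-\sqrt u}$, independently of $b$, and these solutions differ
by bounded shifts of time. The solution with $u(0)=2$ reaches $j+1/4$
before time $e^{\sqrt{j+1}}$, and the time it spends in $[j-1/4,j+1/4]$
tends to infinity with $j$. Hence, for all $j$ from some $j_0$ on, there
is a positive integer $t_j\leq e^{\sqrt{j+1}}$ at which all these
solutions lie in that interval. It follows that $\vartheta=b_j/2$ on
$\phi_{t_j}(X_0)$, and $|\vartheta-b_j/2|<\epsilon$ on
$\phi_{t_j}(B_\epsilon(X_0))$.

Suppose that \eqref{eqn:example} has an $\epsilon$-accurate abstraction.
Take its initial locations for $X_0$, and let $Q$ consist of the locations
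$l$ for which $D(l)$ meets the circle $\vartheta=1/2$. The two inclusions
in \eqref{eqn:accurate} give $b_j=a_{t_j}(\kappa)$ for all $j\geq j_0$.

By Proposition~\ref{prop:count}, one template produces at most
$\exp(O(\sqrt J))$ of the $2^{J-j_0+1}$ strings $(b_{j_0},\dots,b_J)$. If
the $b_j$ are independent fair bits, then the sequences produced by this
template have probability zero. There are countably many templates, so for
almost every $b$ the system \eqref{eqn:example} has no $\epsilon$-accurate
abstraction.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
The approximation problem of Sloth and Wisniewski, in the form of
Problem~\ref{problem}, has a negative answer for general smooth systems.
On closed manifolds it has a positive answer, with a single clock, for all
structurally stable systems and for $C^1$-generic systems whose chain
classes all contain critical elements. For these systems, locked classes
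are the only obstacle to using an arbitrary fine grid.

The positive result concerns reachable sets and does not assert that whole
runs follow trajectories in real time. It is an existence result and gives
no bound on the number of cells. It also leaves out the generic systems
that have a chain class without critical elements, a phenomenon found for
diffeomorphisms in \cite{BD}. By the proof of
Proposition~\ref{prop:generic}, these systems would be covered if every
pair with such a class between its points were free. This is not proved
here.

\end{document}
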